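\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\renewcommand{\thesection}{\arabic{section}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\out}{\mathrm{out}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}

\title{\LARGE\bf Sparsest Resilient Feedback Design for Structurally Cyclic Systems under Arbitrary Link Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

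\begin{document}
\maketitle

\begin{abstract}
A feedback pattern of a structured system is $\gamma$-resilient if the closed loop has no structurally fixed modes after any $\gamma$ or fewer links fail. We study how to select such a pattern, with as few links as possible, from an \emph{arbitrary} set of admissible links. For structurally cyclic systems with $n$ states, we give a deterministic polynomial-time algorithm with approximation ratio $2^{O(\gamma)}\log n$. It needs no assumption on the admissible links, the inputs or the outputs. For every fixed $\gamma$, the ratio is optimal up to a constant factor unless P $=$ NP. We also show that structural cyclicity cannot simply be dropped. Without it, already for $\gamma=1$, no polynomial-time algorithm has ratio $\log^{2-\epsilon}n$ unless NP has quasi-polynomial Las Vegas algorithms.
\end{abstract}

\begin{IEEEkeywords}
Structured systems, structurally fixed modes, link failures, communication constraints, approximation algorithms
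\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
In a large networked plant, only some sensors can be wired to a given actuator. Distance, ownership and the existing communication infrastructure decide which feedback links are available. The designer must choose among these links so that the closed loop has no fixed modes, which is the condition for arbitrary pole placement by a dynamic controller. If links can fail, the surviving links must still satisfy this condition, so that the controller can be retuned.

Gundeti, Moothedath and Chaporkar \cite{GMC} posed the problem of finding a sparsest pattern that tolerates any $\gamma$ link failures. They proved that it is as hard to approximate as set cover, even for \emph{structurally cyclic} systems. This class contains every system whose states all have self-loops, such as the usual consensus and epidemic models. For one feedback structure on these systems, the back-edge structure, they proposed a logarithmic approximation. They asked which other feedback structures can be handled efficiently.

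We show that, for structurally cyclic systems and fixed $\gamma$, \emph{every} feedback structure admits a logarithmic approximation. The difficulty is that links do not act independently. The cycle that protects a state may run through many links in series and through distant parts of the plant, and one link may serve many states in different ways. The problem therefore resembles directed Steiner network design more than set cover. Our contributions are as follows.

\begin{itemize}
\item For structurally cyclic systems and arbitrary admissible links, we give a deterministic $2^{O(\gamma)}\log n$-approximation (Theorem~\ref{th:main}). Its running time is polynomial even when $\gamma$ is part of the input.
\item The ratio has the best possible order for every fixed $\gamma$, unless P $=$ NP (Theorem~\ref{th:hard1}).
\item For systems that are not structurally cyclic, ratio $\log^{2-\epsilon}n$ is impossible unless NP has quasi-polynomial Las Vegas algorithms. This holds for $\gamma=1$ and irreducible systems with dedicated inputs and outputs (Theorem~\ref{th:hard2}).
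\end{itemize}

The algorithm exploits the fact that \emph{every} state must be protected. We group the states that the admissible links connect by $\gamma+1$ disjoint routes in both directions, and prove that an optimal pattern has at least as many links as there are groups. We then prove that the shortest augmenting paths used to connect a group can be charged to an optimal pattern, even though that pattern need not connect the group. Finally, we bound the number of remaining links in terms of the number of groups.

Section~\ref{sec:prob} states the problem and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:classes} develops the decomposition into groups, and Section~\ref{sec:algo} presents and analyzes the algorithm. Section~\ref{sec:conc} concludes.

\subsection{Related Work}
Structurally fixed modes were characterized graph-theoretically in \cite{PSS}. Minimum cost feedback selection without failures is studied in \cite{MCB,JMC}. Resilient co-design of actuators, sensors and links is studied in \cite{PKKP}, and actuator placement under failures in \cite{WD}. The closest result to ours is the back-edge algorithm of \cite[Section~5]{GMC}. Remark~\ref{rem:back} shows that its reduction to set multi-cover can lose a factor $\sqrt n$. For fixed $\gamma$, Theorem~\ref{th:main} supplies the guarantee stated there. We know of no earlier polylogarithmic guarantee for resilient design with arbitrary admissible links.

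Two lines of work in graph algorithms supply ideas that we use. The first is connectivity augmentation by cores and halos \cite{KN}, which gives polylogarithmic ratios for rooted connectivity in quasi-bipartite digraphs \cite{CLWZ,Nut}. Those results need a common root, and they need every purchased arc to touch a terminal or the root. Our problem has neither property. The second is the theorem of Hoppenworth, Saranurak and Wang \cite{HSW} that $O(\gamma4^\gamma n\log n)$ arcs preserve the strong components of a digraph under $\gamma\geqslant1$ arc failures. This does not give a logarithmic ratio here, since the optimum may be far smaller than $n$ and one link failure removes many state-to-state connections. Lemma~\ref{lem:fragile} adapts their method. Theorem~\ref{th:hard2} uses the connection between robust matchings and directed Steiner problems found in \cite{HMS}.

\section{Problem Formulation}\label{sec:prob}
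Consider $\dot x=Ax+Bu$, $y=Cx$, with $n\geqslant2$ states, where only the zero patterns $(\bA,\bB,\bC)$ are given. A \emph{link} $(y_j,u_i)$ feeds output $j$ to input $i$. We identify a structured feedback matrix with its set $F$ of links. The closed loop has no \emph{structurally fixed modes} (SFMs) if, for some realization $(A,B,C)$, the matrices $A+BKC$ with $K$ supported on $F$ have no common eigenvalue.

\begin{definition}
A set $F$ of links is \emph{$\gamma$-resilient} if the closed loop with links $F\setminus I$ has no SFMs for every set $I$ of at most $\gamma$ links.
\end{definition}

\begin{problem}[Constrained sparsest resilient feedback design]\label{prob}
Given $(\bA,\bB,\bC)$, an integer $\gamma\geqslant0$ and a set $E$ of admissible links, find a $\gamma$-resilient set $F\subseteq E$ of minimum cardinality.
\end{problem}

The design problem of \cite{GMC} is the case in which all links are admissible. The back-edge structure is the case in which $(y_j,u_i)$ is admissible exactly when the plant has a path from $u_i$ to $y_j$.

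We assume that $E$ is $\gamma$-resilient, since otherwise there is no solution. Throughout, $k=\gamma+1$, the set $F^\star$ is an optimal solution, and $\opt=|F^\star|$.

\section{Notations, Preliminaries and Existing Results}\label{sec:prelim}
The digraph $\D(\bA)$ has an arc $(x_j,x_i)$ for every nonzero entry $\bA_{ij}$. Adding the input and output arcs gives $\D(\bA,\bB,\bC)$, and adding the links gives $\D(\bA,\bB,\bC,F)$. The system is \emph{irreducible} if $\D(\bA)$ is strongly connected. It is \emph{structurally cyclic} if node-disjoint cycles of $\D(\bA)$ cover all states.

\begin{proposition}[\cite{PSS}]\label{prop:sfm}
The closed loop has no SFMs if and only if, in $\D(\bA,\bB,\bC,F)$,
\begin{itemize}
\item[a)] every state lies in a strongly connected component (SCC) that contains a link, and
\item[b)] some node-disjoint cycles cover all states.
\end{itemize}
\end{proposition}

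For structurally cyclic systems, condition b) always holds. We use two results from combinatorial optimization.

\begin{proposition}[\cite{Wol}]\label{prop:wol}
Let $f$ be an integer-valued, nondecreasing submodular function on the subsets of $E$, with $f(\emptyset)=0$ and $f(\{e\})\leqslant\Delta$ for all $e$. Greedily adding an element of largest gain reaches the value $f(E)$ with at most $1+\ln\Delta$ times the minimum possible number of elements.
\end{proposition}

A \emph{network} is a digraph whose arcs have capacity $1$ or $\infty$. Its unit arcs are also called links, and link $e$ runs from node $e^-$ to node $e^+$. A \emph{cut} is a node set $S$ that no infinite arc leaves. We write $\out(S)$ for the set of links leaving $S$. The next statement is the bound on important cuts in digraphs.

\begin{proposition}[{\cite[Chapter~8]{Cyg}}]\label{prop:imp}
Let $s\neq t$ be nodes of a network and let $h\geqslant0$. There is a family of at most $4^h$ cuts $S$, each with $s\in S$, $t\notin S$ and $|\out(S)|\leqslant h$, with the following property. If a set $I$ of at most $h$ links meets all $s$--$t$ paths, then one member contains all nodes reachable from $s$ without using $I$.
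\end{proposition}

Call a link $e$ \emph{$(s,t,h)$-essential} if there are such a set $I$ and an $s$--$t$ walk whose only link in $I$ is $e$. The following consequence is standard \cite{Marx}.

\begin{cor}\label{cor:ess}
At most $h4^h$ links $e$ are $(s,t,h)$-essential and have an infinite arc $(e^+,t)$. The same bound holds for those with an infinite arc $(s,e^-)$.
\end{cor}
\begin{proof}
In the first case, some member of the family contains $e^-$ and no member contains $e^+$. Hence $e$ leaves a member. For the second case, reverse all arcs.
\end{proof}

\section{Complexity Results}\label{sec:hard}
We first pad the reduction of \cite{GMC} so that it applies to each fixed number of failures.

\begin{theorem}\label{th:hard1}
Fix $\gamma\geqslant0$ and $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, Problem~\ref{prob} has no polynomial-time $(1-\epsilon)\ln n$-approximation on structurally cyclic systems.
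\end{theorem}
\begin{proof}
Set cover on $n$ elements is NP-hard to approximate within $(1-\epsilon')\ln n$ for every $\epsilon'>0$ \cite{DS}. Given an instance with optimum $\tau$, take one state with a self-loop for each element and one input that drives all states. Take one output for each set, sensing its elements, and $\gamma$ more outputs that sense all states. All links are admissible.

A link set is $\gamma$-resilient exactly when every state is sensed by at least $\gamma+1$ linked outputs. Thus every solution contains a set cover, and $\opt\leqslant\tau+\gamma$. Instances with $\tau\leqslant\gamma/\epsilon$ can be solved by enumeration. On the others, ratio $(1-\epsilon)\ln n$ for Problem~\ref{prob} gives ratio $(1-\epsilon^2)\ln n$ for set cover.
\end{proof}

Next we show that condition b) makes the problem harder.

\begin{theorem}\label{th:hard2}
Fix $\epsilon>0$. Unless NP has quasi-polynomial Las Vegas algorithms, Problem~\ref{prob} has no polynomial-time $\log^{2-\epsilon}n$-approximation. This holds for $\gamma=1$ and irreducible systems in which $\bB$ and $\bC$ are identity patterns.
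\end{theorem}
\begin{proof}
Group Steiner tree on trees has this hardness for every $\epsilon>0$, with $n$ the input size \cite{HK}. Orient the tree away from its root. For each group add a terminal, entered by a zero-cost arc from every member. Guess the largest cost in an optimal solution, delete costlier arcs, scale and round the costs up to polynomially bounded positive integers, and subdivide. At a constant-factor loss, we obtain the following problem. An acyclic digraph has a root $r$, and its terminals are sinks. We must find the minimum number $\tau$ of arcs that connect $r$ to all terminals.

Make every vertex a state. In $\D(\bA)$, give each nonterminal a self-loop and each terminal $t$ the arc $(t,r)$. Add states $\alpha$ and $\beta$, and join $\beta$ to every other state in both directions. The admissible links are $(y_v,u_w)$ for each arc $(v,w)$ of the instance, and $e_t=(y_t,u_t)$ for each terminal $t$. The system is irreducible, so condition a) holds whenever a link survives. The only neighbor of $\alpha$ on any cycle is $\beta$, so every family as in condition b) contains the cycle $\alpha,\beta,\alpha$.

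Take the links of a Steiner solution together with all $e_t$. If no $e_t$ fails, these links and the self-loops cover the states other than $\alpha$ and $\beta$. If $e_t$ fails, use instead an $r$--$t$ path closed by $(t,r)$, and drop the self-loops along it. Hence the set is $1$-resilient. There are at most $\tau$ terminals, so $\opt\leqslant2\tau$.

Conversely, let $F$ be $1$-resilient. With links $F\setminus\{e_t\}$, the state $t$ lies on a cycle that avoids $\beta$. This cycle uses $(t,r)$ and returns along an $r$--$t$ path of the instance. Thus $F$ contains a Steiner solution. The reduction has polynomial size and loses a constant factor, which is absorbed by changing $\epsilon$.
\end{proof}

\begin{remark}\label{rem:back}
For back-edge structures, \cite{GMC} lets a link $(y_j,u_i)$ cover the states on paths from $u_i$ to $y_j$, and then solves a set multi-cover problem. This is sufficient for resilience but not necessary. Take $\gamma=0$ and $n=q^2$ states $x_{ij}$, each with a self-loop and arcs $(u_i,x_{ij})$ and $(x_{ij},y_j)$. Every link is a back edge and covers one state, so the cover needs $q^2$ links. Yet the $q$ links $(y_i,u_i)$ suffice, because of the closed walk $x_{ij},y_j,u_j,x_{ji},y_i,u_i,x_{ij}$. Cycles through several links must therefore be considered even for back edges.
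\end{remark}

\section{Decomposition of the Admissible Feedback Structure}\label{sec:classes}
The following assumption is in force from now on.

\begin{assume}\label{asm}
The system $(\bA,\bB,\bC)$ is structurally cyclic.
\end{assume}

\subsection{Routes and Classes}
For a link $e=(y_j,u_i)$, its \emph{tails} $T(e)$ are the states that reach $y_j$ in $\D(\bA,\bB,\bC)$. Its \emph{heads} $H(e)$ are the states reachable from $u_i$ there. Give every state $x$ a twin $x'$ that belongs to the same sets $T(e)$ and $H(e)$. Let $V$ be the resulting set of $2n$ elements, all of which we call states.

A \emph{route} is a sequence $z_0,e_1,z_1,\dots,e_r,z_r$ with $r\geqslant1$, $z_{i-1}\in T(e_i)$ and $z_i\in H(e_i)$. It is closed if $z_0=z_r$. For $W,W',Z\subseteq V$, put
\begin{align*}
d_F(W,W')&=|\{e\in F: T(e)\cap W\neq\emptyset,\ H(e)\not\subseteq W'\}|,\\
\delta_F(Z)&=\{e\in F: T(e)\cap Z\neq\emptyset,\ H(e)\not\subseteq Z\},
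\end{align*}
and $d_F(Z)=|\delta_F(Z)|=d_F(Z,Z)$. Checking each link separately gives
\begin{multline}\label{eq:sub}
d_F(W,W')+d_F(Z)\\
\geqslant d_F(W\cap Z,W'\cap Z)+d_F(W\cup Z,W'\cup Z).
\end{multline}

Represent each link by a unit arc, with infinite arcs from its tails and to its heads. By the max-flow min-cut theorem, the maximum number of link-disjoint routes in $F$ from $x$ to $z\neq x$ is the minimum of $d_F(Z)$ over the sets with $x\in Z$ and $z\notin Z$.

Call two distinct states \emph{$F$-equivalent} if this number is at least $k$ in both directions. This defines a partition of $V$ into \emph{$F$-classes}. A set \emph{splits} another set if it contains some, but not all, of its elements. A set $Z$ with $d_F(Z)\leqslant\gamma$ splits no $F$-class, and any two $F$-classes are separated by such a set.

\begin{lemma}\label{lem:char}
The following are equivalent: (i) $F$ is $\gamma$-resilient; (ii) every state lies on $k$ link-disjoint closed routes in $F$; (iii) every state is $F$-equivalent to its twin.
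\end{lemma}
\begin{proof}
Condition a) holds at $x$ exactly when a closed route passes through $x$. Closed routes at $x$, routes from $x$ to $x'$ and routes from $x'$ to $x$ have the same link sequences. Now apply Proposition~\ref{prop:sfm} and the max-flow min-cut theorem.
\end{proof}

A \emph{class} will mean an $E$-class, and $N$ denotes the number of classes. Twins lie in the same class, so $N\leqslant n$.

We use a \emph{separation tree} of $F$, in the spirit of \cite{CH}. Its root is $V$. At a tree node $\Omega$ that consists of several $F$-classes, choose $Z\subseteq V$ that splits $\Omega$ and has $d_F(Z)\leqslant\gamma$. The children of $\Omega$ are $\Omega\cap Z$ and $\Omega\setminus Z$. The leaves are the $F$-classes.

\begin{lemma}\label{lem:N}
$N\leqslant\opt$.
\end{lemma}
\begin{proof}
Write $d=d_{F^\star}$. For nonempty $\Omega\subseteq V$, let
\[\nu(\Omega)=\min\{d(W,W\setminus\Omega):\Omega\subseteq W\subseteq V\}.\]
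Take a closed route in $F^\star$ that starts in $\Omega$. The first link after which it is outside $W\setminus\Omega$ is counted by $d(W,W\setminus\Omega)$. Hence $k\leqslant\nu(\Omega)\leqslant\opt$.

Consider an internal node $\Omega$ of a separation tree of $F^\star$, with set $Z$ and children $\Omega_1=\Omega\cap Z$ and $\Omega_2=\Omega\setminus Z$. For $W\supseteq\Omega$,
\begin{align*}
(W\setminus\Omega)\cap Z&=(W\cap Z)\setminus\Omega_1,\\
(W\setminus\Omega)\cup Z&=(W\cup Z)\setminus\Omega_2.
\end{align*}
So \eqref{eq:sub} gives $\nu(\Omega)+\gamma\geqslant\nu(\Omega_1)+\nu(\Omega_2)$. If the tree has $N^\star$ leaves, then
\[\opt\geqslant\nu(V)\geqslant kN^\star-\gamma(N^\star-1)\geqslant N^\star.\]
The $F^\star$-classes refine the classes, so $N\leqslant N^\star$.
\end{proof}

\subsection{Interaction Between Classes}
A link is a \emph{loop} of a class $X$ if it has a tail and a head in $X$. A \emph{return} of $X$ is a sequence of links $e_1,\dots,e_r$ such that
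\begin{itemize}
\item $e_1$ has a tail in $X$,
\item $e_r$ has a head in $X$ and no earlier link does, and
\item for each $i<r$, some class $Y_i$ meets both $H(e_i)$ and $T(e_{i+1})$.
\end{itemize}
Necessarily $Y_i\neq X$. The returns of length one are the loops.

\begin{lemma}\label{lem:pack}
(i) For $F\subseteq E$, there are at most $|F|+\gamma N$ pairs $(e,X)$ such that $e\in F$ is a loop of $X$.

(ii) For each class $X$, let $\R_X$ be a family of link-disjoint returns of $X$ of length at least two. Then $\sum_X|\R_X|\leqslant2\gamma N$.
\end{lemma}
\begin{proof}
Fix a separation tree of $E$. It has $N-1$ internal nodes.

(i) Suppose $e$ is a loop of $q\geqslant1$ classes. At $q-1$ tree nodes, both children contain one of these classes, and at each such node $e\in\delta_E(Z)$. Sum over $e$.

(ii) Let $Z$ be the set chosen at a tree node, and consider a return of $X$ that avoids $\delta_E(Z)$. If $X\subseteq Z$, induction from $e_1$ shows that every $e_i$ has a tail in $Z$ and every $Y_i$ lies in $Z$. If $X\cap Z=\emptyset$, induction from $e_r$ shows that no $e_i$ has a tail in $Z$ and no $Y_i$ meets $Z$.

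Place $\R_X$ at leaf $X$ and move up the tree. At each node, unite the families of the two children and discard the returns that meet $\delta_E(Z)$. If each child's family is link-disjoint, at most $2\gamma$ returns are discarded. The survivors are again link-disjoint by the preceding paragraph. A return of $X$ is discarded no later than at the node that separates $X$ from $Y_1$. Hence all returns are discarded, and the bound follows.
\end{proof}

\subsection{Local Networks}
For $P\subseteq F\subseteq E$ and a class $X$, define the network $\N_X(P,F)$ as follows. It has a node for each state of $X$, a single node for each class $Y\neq X$, and a link $(e^-,e^+)$ on two new nodes for each $e\in F$. Its infinite arcs are of two kinds.
\begin{itemize}
\item For $e\in F$ and $Y\neq X$, there is an arc $(Y,e^-)$ if $Y$ meets $T(e)$, and an arc $(e^+,Y)$ if $Y$ meets $H(e)$.
\item For $e\in P$ only, there are arcs $(x,e^-)$ for $x\in T(e)\cap X$ and $(e^+,x)$ for $x\in H(e)\cap X$. These are the \emph{ports} of $e$.
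\end{itemize}

Call $(P,F)$ \emph{good} if, for every class $X$, the network $\N_X(P,F)$ has a flow of value $k$ from each state of $X$ to each other state of $X$. The pair $(E,E)$ is good, because contracting classes cannot decrease a flow value.

Each local network treats all other classes as already connected. The next lemma shows that this is not circular.

\begin{lemma}\label{lem:local}
If $(P,F)$ is good, then $F$ is $\gamma$-resilient.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:char}, it suffices to show that no set $W$ with $d_F(W)\leqslant\gamma$ splits a class. Otherwise choose such a $W$ that splits the fewest classes, but at least one.

Suppose $W$ splits two classes. Separate them by a set $Z$ with $d_E(Z)\leqslant\gamma$. By \eqref{eq:sub}, one of $d_F(W\cap Z)$ and $d_F(W\cup Z)$ is at most $\gamma$. The set $W\cap Z$ splits exactly those classes split by $W$ that lie in $Z$, and $W\cup Z$ splits exactly the remaining ones. Either case contradicts the choice of $W$.

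So $W$ splits exactly one class $X$. Then $\delta_F(W)$ meets every path from $X\cap W$ to $X\setminus W$ in $\N_X(P,F)$, contradicting goodness.
\end{proof}

\section{Approximation Algorithm for Arbitrary Feedback Structures}\label{sec:algo}
We first find a small set $P$ such that $(P,E)$ is good. We then shrink $E$ to a minimal set $F$ such that $(P,F)$ is good.

\subsection{Algorithm for Connecting Each Class to a Root}
Fix a root $c_X$ in every class $X$. Algorithm~\ref{alg:root} selects $P$ so that every state of $X\setminus\{c_X\}$ can send $k$ units of flow to $c_X$ in $\N_X(P,E)$. Its ingredients are defined below.

\begin{algorithm}[t]
\caption{Connecting each class to its root}\label{alg:root}
\begin{algorithmic}[1]
\State Greedily select $P_0$ with $r_x(P_0)=k$ for all $x\in V$\label{st:greedy}
\State For each class $X$, find a maximum family $\R_X$ of link-disjoint excursions\label{st:exc}
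\State $P\gets P_0\cup\{\text{last links of the members of all }\R_X\}$\label{st:init}
\For{each class $X$, and for $j=0,\dots,k-1$}
\While{$\N_X(P,E)$ has a $j$-tight cut}
\State Compute a repair for every core\label{st:repair}
\State Add the links of all these repairs to $P$
\EndWhile
\EndFor
\State \textbf{return} $P$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Step~\ref{st:greedy}.} Let $x\in X$. Consider link-disjoint returns of $X$ whose first links belong to $F$ and have $x$ as a tail. Their other links may be anywhere in $E$. Let $r_x(F)$ be the maximum number of such returns, truncated at $k$.

Returns are walks in a digraph whose vertices are the links. So $r_x$ is the rank function of a truncated gammoid \cite[Chapter~39]{Sch}, and it is nondecreasing, submodular and computable by maximum flow. Stopping each closed route of Lemma~\ref{lem:char} at its first link with a head in $X$ gives $r_x(F^\star)=k$. Proposition~\ref{prop:wol}, applied to $\sum_x r_x$, yields
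\begin{equation}\label{eq:P0}
|P_0|\leqslant(1+\ln 2n)\,\opt.
\end{equation}

\noindent\textbf{Step~\ref{st:exc}.} An \emph{excursion} of $X$ is a return of length at least two whose last link is not a loop of $X$ belonging to $P_0$. We compute $\R_X$ by maximum flow, with no link repeated within a member. By Menger's theorem, there is a set $\Gamma_X$ that consists of exactly one link from each member of $\R_X$ and meets every excursion of $X$. For the analysis, put
\begin{align*}
M^0_X&=\Gamma_X\cup\{\text{loops of }X\text{ in }P_0\},\\
M^\star_X&=\Gamma_X\cup\{\text{loops of }X\text{ in }F^\star\}.
\end{align*}
Lemmas~\ref{lem:N} and~\ref{lem:pack} and inequality \eqref{eq:P0} give
\begin{equation}\label{eq:M}
\sum_X|M^0_X|\leqslant(3k+\ln2n)\,\opt,\quad
\sum_X|M^\star_X|\leqslant3k\,\opt.
\end{equation}

Fix $X$. For $g\in\Gamma_X$, let $\rho(g)$ be the part of its excursion from $g$ to the end. For a loop $g$ of $X$, let $\rho(g)$ be $g$ alone. The definitions agree when both apply. Fix a head $z(g)\in X$ of the last link of $\rho(g)$.

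\noindent\textbf{Step~\ref{st:repair}.} When the value $j$ is processed, every state of $X\setminus\{c_X\}$ can already send $j$ units to $c_X$. A cut $S$ of $\N_X(P,E)$ is \emph{$j$-tight}, or simply tight, if it meets $X$, excludes $c_X$ and has $|\out(S)|=j$. By submodularity of cut capacities, two tight cuts that share a state of $X$ have a tight union and a tight intersection.

A \emph{core} is an inclusion-minimal set of the form $S\cap X$ with $S$ tight. A tight cut that meets a core contains it, so distinct cores are disjoint. For a core $Q$, let $S_Q$ be the union of all tight cuts that contain $Q$ and no other core. Then $S_Q$ is tight and meets no other core. The \emph{halo} of $Q$ is $S_Q\cap X$. Distinct halos are disjoint, since otherwise $S_Q\cap S_{Q'}$ would be a tight cut containing no core.

These objects can be computed by maximum flows. The cores are found from the smallest minimum cuts between single states and $c_X$. The set $S_Q$ is the largest minimum cut separating $Q$ from $c_X$ and the other cores.

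To repair $Q$, choose $x\in Q$ and an integral maximum flow from $x$ to $c_X$, which has value $j$. Give length zero to all arcs of its residual digraph. Add the missing ports, those of the links in $E\setminus P$, with length one. Take a shortest path from $x$ to the complement of $S_Q$, and let $L_Q$ be its length. The \emph{repair} of $Q$ consists of the at most $L_Q$ links whose missing ports lie on this path. No residual arc leaves $S_Q$ and $(E,E)$ is good, so $1\leqslant L_Q<\infty$.

\begin{lemma}\label{lem:halve}
Each iteration of the while loop at least halves the number of cores.
\end{lemma}
\begin{proof}
A cut $S$ that is tight after the iteration was tight before it. Suppose it contains only one old core $Q$. Then $Q\subseteq S\subseteq S_Q$. The flow used to repair $Q$ has value $j=|\out(S)|$, so no residual arc leaves $S$. But the repair path is now a residual path, and it leaves $S$. Hence every new core contains at least two old cores, and the new cores are disjoint.
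\end{proof}

\subsection{Results on the Number and Length of Repairs}
\begin{lemma}\label{lem:cores}
In every iteration, class $X$ has at most $|M_X^0|$ cores.
\end{lemma}
\begin{proof}
Let $x$ lie in a core $Q$, and take $k$ returns that certify $r_x(P_0)=k$. Each of them ends with a loop in $P_0$ or is an excursion, so each meets $M_X^0$. Follow each return up to its first link $g\in M_X^0$, and then follow $\rho(g)$ to $z(g)$. By Step~\ref{st:init}, this gives $k$ walks from $x$ in $\N_X(P,E)$.

These walks are link-disjoint. Their parts before $g$ are pairwise disjoint, and so are the sequences $\rho(g)$ for distinct $g\in M_X^0$. Suppose a part before $g$ shares a link with some $\rho(g')$. That link is not in $M_X^0$, so $g'\in\Gamma_X$ and the link comes after $g'$. Joining the two sequences there gives an excursion that avoids $\Gamma_X$, which is impossible.

Since $j<k$, one of the walks avoids $\out(S_Q)$. Thus the halo of $Q$ contains $z(g)$ for some $g\in M_X^0$. The halos are disjoint, which proves the bound.
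\end{proof}

The next lemma is the main step. The set $F^\star$ need not contain a route from $x$ to $c_X$, so we cannot compare a repair with a path in $F^\star$. We use instead the closed routes through the states that the repair visits.

\begin{lemma}\label{lem:short}
Let $\mu_Q$ be the number of links $g\in M_X^\star$ such that $z(g)$ lies in the halo of $Q$. Then $L_Q\leqslant4\mu_Q+12k$.
\end{lemma}
\begin{proof}
Write $L=L_Q$ and assume $L\geqslant2$. Call the links of $M_X^\star$ \emph{markers}. Let $\ell(v)$ be the distance from $x$ to node $v$ in the repair computation, and let $S_i=\{v:\ell(v)\leqslant i\}$. For $0\leqslant i<L$, the set $S_i$ lies in $S_Q$ and no residual arc leaves it. It is therefore a cut of $\N_X(P,E)$ with $|\out(S_i)|=j$. Any port, present or missing, increases $\ell$ by at most one.

\emph{Counting markers.} Let $g$ be a marker with $\ell(g^-)\leqslant L-2$. If $\rho(g)$ avoids $\out(S_{L-2})$, then $\ell(z(g))\leqslant L-1$, so $z(g)$ lies in the halo. A link lies on at most two of the sequences $\rho(g)$: one with $g\in\Gamma_X$ and one with $g$ a loop. Hence
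\begin{equation}\label{eq:markers}
|\{g\in M_X^\star:\ell(g^-)\leqslant L-2\}|\leqslant\mu_Q+2j.
\end{equation}

\emph{A potential.} Let $\N^\star=\N_X(F^\star,F^\star)$. Let $O$ be the set of nodes outside $X$ that are reachable from $X$ in $\N^\star$ without using a marker. Every return of $X$ inside $F^\star$ ends with a loop or is an excursion, so it contains a marker. Consequently, \emph{no arc of $\N^\star$ goes from $O$ to $X$}.

Call a link $e$ \emph{outward} if $e^-\in O$ and $e$ is not a marker. For $i<L$, let $\phi(i)$ be the number of outward links in $\out(S_i)$. Then $0\leqslant\phi(i)\leqslant j$.

Let $a\geqslant0$ and $b=a+4\leqslant L-2$. Let $m(a)$ count the markers with $a<\ell(g^-)\leqslant b$. We claim that
\begin{equation}\label{eq:window}
\phi(b)-\phi(a)\geqslant1-m(a).
\end{equation}

\emph{Proof of the claim.} Let $I$ consist of the outward links in $\out(S_b)$, the non-outward links in $\out(S_a)$, and the markers counted by $m(a)$. Then
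\[|I|\leqslant\phi(b)+j-\phi(a)+m(a).\]
Put
\[W=S_a\cup(O\cap S_b)\cup(X\cap S_{a+1}).\]
We check that every arc of $\N^\star$ that starts in $W$ and is not in $I$ also ends in $W$.
\begin{itemize}
\item A port from a state of $W$ ends in $O\cap S_{a+2}$.
\item A port from $W$ into $X$ cannot start in $O$. So it starts in $S_a$ and ends in $X\cap S_{a+1}$.
\item Any other infinite arc is present in $\N_X(P,E)$. It leaves none of $S_a$, $S_b$ and $O$.
\item An outward link starts in $O\cap S_b$ and does not leave $S_b$. So it ends in $O\cap S_b$.
\item A non-outward link $e$ is a marker outside $I$ or has $e^-\notin O$. In both cases $e^-\in S_a$. The link does not leave $S_a$, so it ends there.
\end{itemize}

The repair path has a port from distance $a+2$ to distance $a+3$. One of its ends is a state $s\in X$. We have $s\notin W$, while every arc of $\N^\star$ out of $s$ ends in $O\cap S_b\subseteq W$. Hence every closed route through $s$ in $F^\star$ meets $I$. Lemma~\ref{lem:char} gives $|I|\geqslant k\geqslant j+1$, which proves \eqref{eq:window}.

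\emph{Summation.} Let $q=\lfloor(L-2)/4\rfloor$ and sum \eqref{eq:window} over $a=0,4,\dots,4(q-1)$. By \eqref{eq:markers},
\[j\geqslant\phi(4q)-\phi(0)\geqslant q-\mu_Q-2j.\]
Thus $L\leqslant4q+5\leqslant4\mu_Q+12j+5\leqslant4\mu_Q+12k$.
\end{proof}

\begin{theorem}\label{th:P}
A set $P\subseteq E$ such that $(P,E)$ is good and $|P|=O(k^2(k+\log n))\,\opt$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Fix $X$ and $j$ in Algorithm~\ref{alg:root}. By Lemmas~\ref{lem:halve} and~\ref{lem:cores}, there are at most $1+\log_2 2n$ iterations, with at most $2|M_X^0|$ repairs in total. Halos are disjoint, so $\sum_Q\mu_Q\leqslant|M_X^\star|$ in each iteration. By Lemma~\ref{lem:short}, the number of links added is at most
\[4(1+\log_2 2n)|M_X^\star|+24k|M_X^0|.\]
Sum over $X$ and the $k$ values of $j$, using \eqref{eq:M}. Step~\ref{st:init} selects at most $|P_0|+2\gamma N$ links. The total is $O(k^2(k+\log n))\,\opt$.

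Run the algorithm again, with the same roots, after exchanging $T(e)$ and $H(e)$ for all $e$. This exchange preserves the classes and property (ii) of Lemma~\ref{lem:char}, so the same bound holds. Let $P$ be the union of the two outputs. In $\N_X(P,E)$, every state of $X\setminus\{c_X\}$ can send $k$ units to $c_X$ and receive $k$ units from it. A cut that separates two states of $X$ separates the first from $c_X$ or $c_X$ from the second. Hence $(P,E)$ is good.

Since $k\leqslant|E|$, the algorithm performs polynomially many flow and shortest path computations.
\end{proof}

\subsection{Results on the Remaining Links}
So far, every admissible link has been free to carry flow between the contracted classes. We now show that few links are needed for this purpose.

\begin{definition}\label{def:fragile}
Let $\Lambda$ be a set of nodes in a network. A link $e$ is \emph{$h$-fragile} if there are a cut $S$ and nodes $v\in\Lambda\cap S$ and $w\in\Lambda\setminus S$ such that
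\begin{itemize}
\item[(i)] $e\in\out(S)$ and $|\out(S)|\leqslant h$,
\item[(ii)] $(v,e^-)$ and $(e^+,w)$ are infinite arcs, and
\item[(iii)] some walk from $w$ to $v$ avoids $\out(S)\setminus\{e\}$.
\end{itemize}
\end{definition}

As in \cite{HSW}, we combine a hierarchy of separators with important cuts. We need a bound that depends on $|\Lambda|$ and not on the size of the network.

\begin{lemma}\label{lem:fragile}
Suppose that $\Lambda\neq\emptyset$ and that the infinite arcs form no cycle. Then at most $8h^264^h|\Lambda|\log_2|\Lambda|$ links are $h$-fragile.
\end{lemma}
\begin{proof}
We use induction on $|\Lambda|$. There is no fragile link when $|\Lambda|=1$. Otherwise, let $U$ be a smallest set of links whose deletion leaves at most $|\Lambda|/2$ nodes of $\Lambda$ in each SCC. It exists because deleting all links leaves an acyclic digraph.

For each fragile link $e$, fix $S$, $v$ and $w$. Let $\omega$ be the closed walk formed by $v,e^-,e^+,w$ and the walk in (iii). If $\omega$ avoids $U$, then $e$ is fragile within one of the SCCs left by deleting $U$. By induction, there are at most $8h^264^h|\Lambda|(\log_2|\Lambda|-1)$ such links.

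It remains to count the links for which $\omega$ contains some $f\in U$. Reversing all arcs and complementing $S$ preserves fragility and the definition of $U$. It thus suffices to prove the bound $4h^264^h|\Lambda|$ for those with $|\Lambda\cap S|\leqslant|\Lambda|/2$.

For such an $S$, at most $h$ links of $U$ have an end in $S$. Indeed, replace these links in $U$ by $\out(S)$. After the new set is deleted, each SCC lies inside $S$, or lies outside $S$ and within one of the old SCCs. So the new set also has the defining property of $U$, and it cannot be smaller.

Add a node $t$. For every $g\in U$, add a link $\hat g$ on new nodes, with infinite arcs $(g^+,\hat g^-)$ and $(\hat g^+,t)$. Let $J=\{\hat g:g\in U,\ g^+\in S\}$, so that $|J|\leqslant h$. Let $R$ be the set of original nodes reachable from $e^+$ without using $\out(S)$.

\emph{Case 1: $g^+\in R\setminus S$ for some $g\in U$.} The set $\out(S)\cup J$ meets all $v$--$t$ paths. There is a walk from $v$ through $e$ and $g^+$ to $t$ that meets this set only in $e$. So $e$ is $(v,t,2h)$-essential. By Corollary~\ref{cor:ess}, there are at most $2h16^h$ such links for each $v$.

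\emph{Case 2: there is no such $g$.} The set $S\cup R$ contains $w$. In the original network it is left only by links of $\out(S)\setminus\{e\}$. Hence it contains $\omega$, and the case assumption gives $f^+\in S$. For the same reasons, $(\out(S)\setminus\{e\})\cup J$ meets all $w$--$t$ paths. Following $\omega$ from $w$ to $f^+$ and then going to $t$ shows that $\hat f$ is $(w,t,2h)$-essential. By Corollary~\ref{cor:ess}, each $w$ allows at most $2h16^h$ choices of $f$.

Moreover, $\out(S)$ meets all paths from $f^+$ to $w$, and the part of $\omega$ from $f^+$ to $w$ meets it only in $e$. So $e$ is $(f^+,w,h)$-essential. Each pair $(w,f)$ therefore allows at most $h4^h$ choices of $e$.

The two cases give at most $(2h16^h+2h^264^h)|\Lambda|\leqslant4h^264^h|\Lambda|$ links, as required.
\end{proof}

\begin{theorem}\label{th:F}
Let $F$ be inclusion-minimal subject to $P\subseteq F\subseteq E$ and $(P,F)$ being good. Then
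\[|F\setminus P|\leqslant16(k+1)^264^{k+1}N\log_2 2N.\]
Moreover, $F=P$ if $N\leqslant2$.
\end{theorem}
\begin{proof}
We combine the local networks into one network $\N$. It contains all states of $V$, all links of $F$, and the ports of the links of $P$ at all states. For each class $Y$, it also has an auxiliary link $(Y^-,Y^+)$ on two new nodes. For $e\in F$, there is an infinite arc $(Y^+,e^-)$ if $Y$ meets $T(e)$, and an infinite arc $(e^+,Y^-)$ if $Y$ meets $H(e)$. The infinite arcs form no cycle. Let $\Lambda$ consist of the $2N$ nodes $Y^-$ and $Y^+$. By Lemma~\ref{lem:fragile}, it suffices to show that every $e\in F\setminus P$ is $(k+1)$-fragile in $\N$.

By minimality, there are a class $X$, states $x,z\in X$ and a cut $S$ of $\N_X(P,F)$ such that $x\in S$, $z\notin S$, $|\out(S)|=k$ and $e\in\out(S)$. Take $k$ link-disjoint paths from $x$ to $z$. Each leaves $S$ exactly once. Since $e$ has no ports, the path through $e$ contains consecutive nodes $Y_1,e^-,e^+,Y_2$, where $Y_1\in S$ and $Y_2\notin S$ are classes other than $X$. In particular, $N\geqslant3$.

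There are also $k$ link-disjoint paths from $z$ to $x$, and one of them avoids $\out(S)\setminus\{e\}$. We obtain a walk from $Y_2$ through $z$ and $x$ to $Y_1$ that avoids $\out(S)\setminus\{e\}$.

Extend $S$ to a node set of $\N$ as follows. For each class $Y\neq X$, place $Y^-$, $Y^+$ and all states of $Y$ on the side of the node $Y$. Place $X^-$ inside and $X^+$ outside. No infinite arc leaves the resulting set. The links leaving it are those of $\out(S)$ and the auxiliary link of $X$. In the walk above, replace each class node $Y$ by $Y^-,Y^+$. The resulting walk does not use the auxiliary link of $X$. Hence Definition~\ref{def:fragile} holds with $v=Y_1^+$ and $w=Y_2^-$.
\end{proof}

\subsection{The Complete Algorithm}
\begin{algorithm}[t]
\caption{Resilient feedback design with admissible links $E$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute all $T(e)$ and $H(e)$, the classes and their roots
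\State Run Algorithm~\ref{alg:root} on the instance and on its reverse, and let $P$ be the union of the outputs
\State $F\gets E$
\For{each $e\in E\setminus P$}
\State Delete $e$ from $F$ if $(P,F\setminus\{e\})$ is good
\EndFor
\State \textbf{return} $F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Consider a structurally cyclic system with $n$ states, an integer $\gamma\geqslant0$ and any $\gamma$-resilient set $E$ of admissible links. Algorithm~\ref{alg:main} runs in deterministic polynomial time and returns a $\gamma$-resilient set $F\subseteq E$ with
\[|F|\leqslant O\big(k^2(k+\log n)\big)\,\opt+2^{O(k)}N\log 2N,\]
where $k=\gamma+1$ and $N\leqslant\min\{n,\opt\}$. In particular, its approximation ratio is $2^{O(k)}\log n$, which is $O(\log n)$ for every fixed $\gamma$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:P}, the pair $(P,E)$ is good. Goodness is monotone in $F$ and can be tested by maximum flows. So the deletion loop takes polynomial time and ends with a minimal set $F$ for which $(P,F)$ is good. Lemma~\ref{lem:local} shows that $F$ is $\gamma$-resilient. The size bound follows from Theorems~\ref{th:P} and~\ref{th:F} and Lemma~\ref{lem:N}.
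\end{proof}

\begin{remark}
The exponential factor arises only from Theorem~\ref{th:F}. Suppose that, with all admissible links installed, the states remain in one SCC after any $\gamma$ failures. Then $N=1$, and the ratio is $O(k^2(k+\log n))$.
\end{remark}

\section{Conclusion}\label{sec:conc}
For structurally cyclic systems and any fixed number of link failures, the best polynomial-time ratio for sparsest resilient feedback design with arbitrary admissible links is $\Theta(\log n)$, unless P $=$ NP (Theorems~\ref{th:hard1} and~\ref{th:main}). For these systems, link constraints do not change the order of approximability. For general systems, a logarithmic ratio is ruled out already for one failure, under the assumption of Theorem~\ref{th:hard2}.

Our objective counts links and does not allow arbitrary link costs. The general ratio is also exponential in $\gamma$, and we have not shown that this dependence is necessary. The proof of Theorem~\ref{th:F} keeps only one closed walk through each remaining link, although a flow of value $\gamma+1$ is available. A bound that used the whole flow might give a ratio polynomial in $\gamma$ for the same algorithm.

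\end{document}
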